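\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\ii}{\mathrm i}

\title{Sharp flocking conditions for a Cucker--Smale system\\ with free-will leadership and distributed delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much freedom can be left to the leader of a hierarchical Cucker--Smale flock with bounded distributed delay. Let the dimension be at least two, and let the $C^1$ potential $\psi$ satisfy $0<-(1+r)\psi'(r)\le K\psi(r)$ for $r>0$. We prove that flocking occurs for all initial data and all leaders whose velocity has finite $p$-variation if and only if
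\[
p<2\qquad\text{and}\qquad\int_0^\infty r^{p-1}\psi(r)^p\,dr=\infty .
\]
The criterion does not depend on the number of agents, the hierarchy or the delay. For chains without free will, started from uniform motion and with pointwise or log-concave delay, it also decides whether the initial gaps and the $p$-variation of the initial velocities control all later gaps, uniformly in the number of agents. For Brownian free will of finite total variance the endpoint $p=2$ is recovered: flocking is almost sure if $\int_0^\infty r\psi(r)^2dr=\infty$, and in the undelayed model this condition is necessary.
\end{abstract}

\section{Introduction}

Cucker and Smale \cite{CS} described the formation of a flock by letting each agent relax its velocity towards those of the others, at a rate that decays with the distance. For $N\ge2$ agents with positions $x_i$ and velocities $v_i$ in $\R^d$, their system is
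\[
\dot x_i=v_i,\qquad \dot v_i=\sum_{j=1}^N\psi_{ij}(t)(v_j-v_i),\qquad \psi_{ij}(t)=\psi(|x_i(t)-x_j(t)|).
\]
Throughout, the potential $\psi:[0,\infty)\to(0,\infty)$ is continuous and non-increasing.

\begin{Definition}
A solution \emph{flocks}, or \emph{converges to consensus}, if all the differences $x_i-x_j$ remain bounded and all the differences $v_i-v_j$ tend to zero as $t\to\infty$.
\end{Definition}

All solutions flock when $\int_0^\infty\psi=\infty$. For the classical potential $\psi(r)=(1+r^2)^{-\beta}$ this means $\beta\le1/2$ (see \cite{CS,HL}). Shen \cite{Shen} replaced the symmetric interaction by a ranking of the agents.

\begin{Definition}
An \emph{HL-flock} (flock under hierarchical leadership) is given by leader sets $\cL(1)=\emptyset$ and $\emptyset\ne\cL(i)\subset\{1,\dots,i-1\}$ for $2\le i\le N$. It is a \emph{chain} if $\cL(i)=\{i-1\}$ for all $i\ge2$.
\end{Definition}

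Let $\tau\ge0$ and let $\mu$ be a probability measure on $[0,\tau]$, with mean $m$. We consider an HL-flock governed, for $t>0$, by
\begin{equation}\label{model}
dx_i=v_i\,dt,\qquad
dv_i=\sum_{j\in\cL(i)}\int\psi_{ij}(t-s)\,[v_j(t-s)-v_i(t)]\,\mu(ds)\,dt+dF_i ,
\end{equation}
with continuous initial data on $[-\tau,0]$. The continuous function $F_i:[0,\infty)\to\R^d$ is the velocity change that agent $i$ makes of its own free will. In the unknowns $x_i$ and $v_i-F_i$ this is a delay equation with linear growth. Solutions are therefore global, and they are unique if $\psi\in C^1$. The \emph{free-will leader} problem is the case $\dot F_1=f$, $F_2=\dots=F_N=0$. When $\mu$ has a bounded density, it is the model of Pignotti and Reche Vallejo \cite{PRV2}, with the mass of the weight absorbed into $\psi$.

Which motions of the leader can the flock follow? Shen \cite{Shen} treated $|f(t)|=O(t^{-\kappa})$ with $\kappa>N-1$, without delay and for $\beta<1/2$. In \cite{PRV1} a pointwise delay and any non-integrable potential are allowed, and $N$ is replaced by the depth of the flock. In \cite{PRV2} the velocities are shown to align under distributed delay if $|f(t)|=o(t^{1-N})$ and $t^{N-2}|f|\in L^1$. These hypotheses express the view, put forward in \cite{Shen} and in \cite[Remark 4.3]{PRV1}, that a deeper hierarchy needs a more restrained leader. In discrete time, Li and Xue \cite{LX} admit summable accelerations under rooted leadership, with unconditional convergence for $\beta$ below a value that depends on the graph; see also \cite{Dong}. For hierarchies without free will we refer to \cite{Cotil,CD}, for recent results on delayed models to \cite{CCP,PW}, and for models with noise to \cite{CM,HWWZ}.

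We show that the depth is irrelevant to this question, and we find the exact threshold on the following scale.

\begin{Definition}
For $1\le p<\infty$, the \emph{$p$-variation} of a function $g$ on a set $I\subset\R$ is
\[
\|g\|_{p,I}=\sup\Big(\sum_k|g(t_{k+1})-g(t_k)|^p\Big)^{1/p},
\]
the supremum being over finite increasing sequences in $I$. We write $\|g\|_p$ when $I=[0,\infty)$ or when $g$ is a finite sequence.
\end{Definition}

Thus $\|F_1\|_1=\|f\|_{L^1}$, and a larger $p$ gives the leader more freedom. The conditions on the potential that we use are
\begin{gather}
\int_0^\infty r^{p-1}\psi(r)^p\,dr=\infty,\tag{$T_p$}\\
\psi\in C^1,\qquad (1+r)|\psi'(r)|\le K\psi(r)\quad\text{for some constant }K.\tag{$R$}
\end{gather}
Condition $(T_1)$ is the usual divergent tail. It follows from $(T_p)$, because $r\psi(r)$ is bounded if $\psi$ is integrable. Suppose, for this summary, that $d\ge2$, that $(R)$ holds and that $\psi'<0$ on $(0,\infty)$. We prove three results.

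\begin{enumerate}
\item For any given HL-flock and delay, all solutions flock for all $F_i$ of finite $p$-variation if and only if $p<2$ and $(T_p)$ holds (Theorems \ref{flock} and \ref{escape}, Corollary \ref{iff}).
\item Consider chains without free will, started from uniform motion, with $\mu$ a Dirac mass or a log-concave density. The gaps are bounded in terms of the initial gaps and of the $p$-variation of $(v_1(0),\dots,v_N(0))$, independently of $N$, if and only if $p<2$ and $(T_p)$ holds (Theorem \ref{chain}).
\item If the $F_i$ are continuous martingales of finite total quadratic variation, $(T_2)$ implies almost sure flocking. Without delay, $(T_2)$ is also necessary (Theorems \ref{random} and \ref{randomescape}).
\end{enumerate}

For example, take the classical potential with $0<\beta\le1/2$. Every HL-flock follows a leader with $f\in L^1$, or with $f(t)=(1+t)^{-\kappa}P(t)$, where $\kappa>1/2$ and $P$ is continuous and periodic with mean zero. Yet in the plane a leader can escape while its velocity converges and stays arbitrarily close to a constant. Likewise, an arbitrarily small spread of the initial velocities can open arbitrarily large gaps in a long enough chain. This is a nonlinear failure of string stability (see \cite{SH,FS} for this notion in vehicle control). Neither phenomenon occurs in the undelayed model on the line.

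The reason is geometric. When the leader manoeuvres slowly, the position $y=x_2-x_1$ approximately obeys
\begin{equation}\label{reduced}
dv_1=-\phi(|y|)\,dy,\qquad \phi=\frac{\psi}{1+m\psi}.
\end{equation}
On the line the right-hand side is an exact differential, a fact that underlies the first-order reduction of \cite{HPZ}. In the plane it is not exact. Each loop of $v_1$ can then displace the follower, and the displacements can accumulate.

Several of our tools come from the theory of equations driven by irregular signals. The threshold $p=2$ is that of Young's integral \cite{Young,Lyons}. The integral in $(T_p)$ is the one obtained by applying Davie's non-explosion test \cite{Davie} to \eqref{reduced}; his examples of explosion use vector fields built for the purpose. We also use greedy partitions as in \cite{CLL}, fast oscillations as in \cite{SL}, and correctors familiar from small-mass limits \cite{FGL,HMVW}. The representation of Cucker--Smale velocities as expectations appears in \cite{Cotil}. The work here is to control the actual system, with inertia, delay and several leaders per agent, and to produce escape for the given potential.

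Section \ref{s2} collects the estimates on $p$-variation and proves the alignment of the velocities. Flocking is proved in Section \ref{s3}, and the escaping leaders are constructed in Section \ref{s4}. Sections \ref{s5} and \ref{s6} deal with long chains and with random free will.

\section{Preliminary properties}\label{s2}

Put $[g]_{p,I}=\|g\|_{p,I}+\sup_I|g|$, so that $[gh]_{p,I}\le[g]_{p,I}[h]_{p,I}$. If an interval $I$ is divided into consecutive closed intervals $I_0,I_1,\dots$, then
\begin{equation}\label{glue}
\sum_k\|g\|_{p,I_k}^p\le\|g\|_{p,I}^p,\qquad [g]_{p,I}^p\le3^p\sum_k[g]_{p,I_k}^p .
\end{equation}
The first inequality is immediate. For the second, use $|g(t)-g(s)|^p\le2^{p-1}(|g(s)|^p+|g(t)|^p)$ for the increments of a partition that are not contained in a single $I_k$; each $I_k$ is charged at most twice. By the first inequality, $\|g\|_p<\infty$ implies $\|g\|_{p,[T,\infty)}\to0$ as $T\to\infty$, and so $g$ has a limit.

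We need Young's inequality (\cite{Young}, \cite[Chapter 6]{FV}): if $1\le p<2$ and $g,h$ are continuous and of finite $p$-variation on a compact interval $I$, then
\begin{equation}\label{young}
\Big\|\int^{\,\cdot}h\,dg\Big\|_{p,I}\le C_p\,[h]_{p,I}\,\|g\|_{p,I}.
\end{equation}

Call a family $(\nu_t)$ of probability measures on $\R$ \emph{increasing} if $\nu_t((-\infty,s])$ is non-increasing in $t$ for every $s$.

\begin{Lemma}\label{average}
Let $(\nu_t)_{t\in I}$ be an increasing family supported in a closed set $J$, and let $\bar g(t)=\int g\,d\nu_t$. Then $\|\bar g\|_{p,I}\le\|g\|_{p,J}$.
\end{Lemma}

\begin{proof}
The quantile $q_t(\theta)$ of $\nu_t$ is non-decreasing in $t$ for each $\theta\in(0,1)$. Hence $t\mapsto g(q_t(\theta))$ has $p$-variation at most $\|g\|_{p,J}$. Since $\bar g(t)=\int_0^1g(q_t(\theta))\,d\theta$, Minkowski's inequality gives the claim.
\end{proof}

The next estimate does not deteriorate when the communication rate becomes small.

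\begin{Lemma}\label{filter}
Let $a\ge0$ and $h$ be continuous on $I=[t_0,T]$, let $dw=-aw\,dt+dh$, and put $u(t)=\int_{t_0}^taw$. Then
\[
|w(t)|\le|w(t_0)|e^{-\int_{t_0}^ta}+\operatorname{osc}_Ih,\qquad \|u\|_{p,I}\le|w(t_0)|+\|h\|_{p,I}.
\]
\end{Lemma}

\begin{proof}
The formula
\begin{equation}\label{nu}
\nu_t([t_0,s])=e^{-\int_s^ta},\qquad t_0\le s\le t,
\end{equation}
defines an increasing family of probability measures. The function $\bar h(t)=\int h\,d\nu_t$ solves $\dot{\bar h}=a(h-\bar h)$ with $\bar h(t_0)=h(t_0)$. Hence
\[
w=w(t_0)e^{-\int_{t_0}^ta}+h-\bar h,\qquad u=w(t_0)\big(1-e^{-\int_{t_0}^ta}\big)+\bar h-h(t_0).
\]
Both estimates follow, the second by Lemma \ref{average}.
\end{proof}

We now fix the notation for the inductions along the hierarchy. Let $y_j=x_j-x_1$ and $w_j=v_j-v_1$. Given $l\ge2$, write $y=y_l$, $w=w_l$ and $F=F_l-F_1$. Let $\lambda$ be the product of the counting measure on $\cL(l)$ and $\mu$. For $\alpha=(j,s)\in\cL(l)\times[0,\tau]$ set
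\[
c_\alpha(t)=\psi_{lj}(t-s),\qquad \eta_\alpha(t)=x_j(t-s)-x_1(t),\qquad a=\int c_\alpha\,d\lambda,\qquad b=\int c_\alpha\dot\eta_\alpha\,d\lambda .
\]
Since $\dot\eta_\alpha(t)=v_j(t-s)-v_1(t)$ for $t\ge\tau$, system \eqref{model} gives
\begin{equation}\label{weq}
dy=w\,dt,\qquad dw=-aw\,dt+b\,dt+dF,\qquad t\ge\tau .
\end{equation}
If the initial data satisfy $\dot x_i=v_i$, this holds for $t\ge0$.

If $F_l=0$, variation of constants shows that $v_l(t)$ is an average of $v_l(t_0)$ and of the velocities of its leaders on $[t_0-\tau,t]$. Thus, in the absence of free will, a convex set that contains all velocities on $[t_0-\tau,t_0]$ contains them at all later times (cf. \cite{Shen,PRV2}).

\begin{Proposition}\label{align}
If $(T_1)$ holds and every $F_i$ has a finite limit at infinity, then all the velocities in \eqref{model} converge to the same limit.
\end{Proposition}

\begin{proof}
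Clearly $v_1$ converges. Suppose that $w_j\to0$ for $j<l$. Then $\dot\eta_\alpha\to0$ uniformly in $\alpha$, so $b/a\to0$. By linearity and Lemma \ref{filter}, for $t\ge t_0\ge\tau$,
\[
|w(t)|\le|w(t_0)|e^{-\int_{t_0}^ta}+\operatorname{osc}_{[t_0,\infty)}F+\sup_{[t_0,\infty)}|b|/a .
\]
In particular $w$ is bounded. Hence $a(t)\ge\psi(C(1+t))$, and $\int^\infty a=\infty$. Letting $t\to\infty$ and then $t_0\to\infty$ gives $w\to0$.
\end{proof}

If $w$ and the $y_j$, $j\in\cL(l)$, are bounded by $D$, then $r_\alpha(t)=|y(t-s)-y_j(t-s)|$ satisfies
\begin{equation}\label{dist}
\big|r_\alpha(t)-|y(t)|\big|\le(1+\tau)D,\qquad c_\alpha=\psi(r_\alpha).
\end{equation}
Under $(R)$ the function $(1+r)^K\psi(r)$ is non-decreasing. So $\psi(r)\asymp\psi(r')$ whenever $1+r\asymp1+r'$, where $\asymp$ means that the ratio lies between two positive constants. In that case
\begin{equation}\label{compare}
c_\alpha(t)\asymp a(t)\asymp\psi(|y(t)|).
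\end{equation}

\section{Convergence to consensus}\label{s3}

To bound $y$ we cut the time axis into intervals on which $y$ varies by an amount comparable to its size. Given a time $t_0$ from which \eqref{weq} holds, define recursively
\[
R_k=1+|y(t_k)|,\qquad t_{k+1}=\inf\{t>t_k:\ \|y\|_{p,[t_k,t]}\ge R_k/2\},\qquad \rho_k=R_k\psi(R_k),
\]
and stop if $t_{k+1}=\infty$. We call $I_k=[t_k,t_{k+1}]$ \emph{complete} if $t_{k+1}<\infty$. As $y$ is locally Lipschitz, $\|y\|_{p,I_k}=R_k/2$ on a complete interval.

\begin{Lemma}\label{greedy}
Assume $(R)$, and suppose that $|w|\le D$ and $[y_j]_p\le D$ on $[t_0-\tau,\infty)$ for all $j\in\cL(l)$.
\begin{enumerate}
\item[(i)] On every complete interval, $[c_\alpha]_{p,I_k}\le C\psi(R_k)$ and $[1/a]_{p,I_k}\le C/\psi(R_k)$, where $C$ depends only on $K,\tau,D$.
\item[(ii)] Assume also $(T_p)$, and suppose that the sum of $\rho_k^p$ over the complete intervals is at most $S<\infty$. Then $\|y\|_{p,[t_0,\infty)}<\infty$, and $\sup_{t\ge t_0}|y|$ is bounded in terms of $\psi,p,S$ and an upper bound for $|y(t_0)|$.
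\end{enumerate}
\end{Lemma}

\begin{proof}
On $I_k$ we have $R_k/2\le1+|y|\le3R_k/2$. By \eqref{dist}, $r_\alpha$ takes its values in an interval where $1+r\asymp R_k$. There $\psi\asymp\psi(R_k)$ and $|\psi'|\le C\psi(R_k)/R_k$. Moreover
\[
\|r_\alpha\|_{p,I_k}\le R_k/2+\tau D+D\le CR_k .
\]
This proves the bound for $c_\alpha$. The bound for $1/a$ follows from $\|1/a\|_{p,I_k}\le\|a\|_{p,I_k}/\inf_{I_k}a^2$.

For (ii), note that $R_{k+1}\le2R_k$. If $R_n>R_0$, the intervals $[R_k,2R_k]$ with $k<n$ therefore cover $[R_0,R_n]$, and
\[
\int_{R_0}^{R_n}r^{p-1}\psi(r)^p\,dr\le2^p\sum_{k<n}\rho_k^p\le2^pS .
\]
By $(T_p)$ all the $R_n$ are bounded by a constant $R^*$ of the stated kind, and so $|y|\le3R^*/2$. Since $\rho_k\ge\psi(R^*)$, there are only finitely many intervals. On each of them $y$ has finite $p$-variation.
\end{proof}

\begin{Theorem}\label{flock}
Let $d\ge1$ and $1\le p<2$. Assume $(T_p)$ and, if $p>1$, also $(R)$. If $\|F_i\|_p<\infty$ for all $i$, then every solution of \eqref{model} flocks. Moreover, all relative positions $x_i-x_j$ have finite $p$-variation, and hence converge.
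\end{Theorem}

\begin{proof}
By Proposition \ref{align} the velocities are bounded and have a common limit. We prove $\|y_l\|_p<\infty$ by induction on $l$, starting from $y_1=0$. Suppose that $\|y_j\|_p<\infty$ for $j<l$. From
\begin{equation}\label{eta}
\eta_\alpha(t)=y_j(t-s)-\int_0^sv_1(t-s')\,ds'
\end{equation}
we see that $\delta(t_0)=\sup_\alpha\|\eta_\alpha\|_{p,[t_0,\infty)}$ is finite for $t_0\ge\tau$ and tends to zero as $t_0\to\infty$. Equation \eqref{weq} has the form required in Lemma \ref{filter}, with
\begin{equation}\label{h}
h(t)=F(t)+\int\Big(\int_{t_0}^tc_\alpha\,d\eta_\alpha\Big)d\lambda .
\end{equation}

Let first $p=1$. Then $h$ has finite total variation, so Lemma \ref{filter} gives $\int^\infty a|w|\,dt<\infty$. By \eqref{dist},
\[
\int^\infty\psi(|y|+C)\,|\dot y|\,dt<\infty ,
\]
and $(T_1)$ implies that $y$ is bounded. Hence $\inf a>0$ and $\int^\infty|w|\,dt<\infty$, as required.

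Let now $1<p<2$. The constants below do not depend on $t_0$ or $n$. With $u(t)=\int_{t_0}^taw$ we have the exact identity $dy=a^{-1}du$. On a complete interval, \eqref{young} and Lemma \ref{greedy}(i) give
\[
\frac{R_k}2=\|y\|_{p,I_k}\le\frac{C}{\psi(R_k)}\|u\|_{p,I_k},\qquad\text{that is,}\qquad \rho_k\le C\|u\|_{p,I_k}.
\]
Suppose that $I_0,\dots,I_{n-1}$ are complete, and put $S_n=(\sum_{k<n}\rho_k^p)^{1/p}$. By \eqref{glue} and Lemma \ref{filter},
\[
S_n\le C\|u\|_{p,[t_0,t_n]}\le C+C\|h\|_{p,[t_0,t_n]} .
\]
The variation of $h$ is in turn controlled by $S_n$. Indeed, \eqref{glue}, Lemma \ref{greedy}(i) and $R_k\ge1$ yield
\[
[c_\alpha]_{p,[t_0,t_n]}\le C\Big(\sum_{k<n}\psi(R_k)^p\Big)^{1/p}\le CS_n .
\]
Applying \eqref{young} in \eqref{h}, we obtain
\[
S_n\le C+C\delta(t_0)S_n .
\]
Choose $t_0$ so large that $C\delta(t_0)\le1/2$. Then $S_n\le2C$ for all $n$, and Lemma \ref{greedy}(ii) completes the induction.
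\end{proof}

\begin{Remark}
The case $p=1$ admits every $f\in L^1$, and so contains Theorem 4.2 of \cite{PRV2}. No weaker condition on $|f|$ alone is sufficient. Indeed, let $f=|f|e$ for a fixed unit vector $e$, and let the initial velocities all equal one constant. Then $w_2=-\omega e$ with $\omega\ge0$ and $\dot\omega\ge-\psi(0)\omega+|f|$. Flocking makes $\omega$ bounded and integrable, which forces $f\in L^1$.

The case $p>1$ takes cancellations into account. Let $f=(1+t)^{-\kappa}P(t)$, where $P$ is continuous and has a periodic primitive $Q$. Then $F_1$ differs from $(1+t)^{-\kappa}Q(t)$ by a function of finite total variation. By \eqref{glue}, $\|F_1\|_p<\infty$ as soon as $p\kappa>1$.
\end{Remark}

\begin{Remark}\label{line}
Let $d=1$, $\tau=0$ and $\Psi(y)=\int_0^y\psi(|r|)\,dr$. Then $v_i-F_i+\sum_{j\in\cL(i)}\Psi(x_i-x_j)$ is constant in time (cf. \cite{HPZ}). Under $(T_1)$, Proposition \ref{align} and induction on $i$ give flocking whenever the $F_i$ converge. In a chain without free will, $\Psi(x_i-x_{i-1})$ changes by at most the diameter of the initial velocities, whatever $N$ is.
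\end{Remark}

\section{The case of an escaping leader}\label{s4}

Up to and including Theorem \ref{escape} we assume that $d\ge2$, $\psi\in C^1$ and $(T_1)$ holds. The function $\phi$ in \eqref{reduced} is non-increasing and comparable to $\psi$, so $\Phi(r)=\int_0^r\phi$ is unbounded. For a locally Lipschitz curve $z$ we write
\[
\cI z(\theta)=\int_0^\theta\phi(|z|)\,dz .
\]
We first make \eqref{reduced} precise: a leader whose velocity runs along $-\cI z$ in small steps moves its follower along $z$.

\begin{Lemma}\label{track}
Let $z:[0,1]\to\R^d$ be Lipschitz, let $\gamma=v_*-\cI z$ with $v_*\in\R^d$, and let $L>0$. There are constants $C,n_0$ with the following property. Consider a solution of \eqref{model} with $N=2$ and $F_2=0$, and times $0\le T_0<\dots<T_n$ with $n\ge n_0$. Suppose that on $[T_0-\tau,T_n]$ we have $\dot x_i=v_i$, and that $v_1$ is Lipschitz there with total variation at most $L$. Suppose also that $|y(T_0)-z(0)|\le L/n$ and
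\[
|w(t)|+|v_1(t)-\gamma(k/n)|\le L/n\qquad\text{for }t\in[T_k-\tau,T_{k+1}],\quad0\le k<n .
\]
Then $|y(t)-z(k/n)|\le C/n$ for $t\in[T_k,T_{k+1}]$, $0\le k<n$.
\end{Lemma}

\begin{proof}
Put $\varepsilon=1/n$ and $G(y)=1/\phi(|y|)=m+1/\psi(|y|)$. Let $\theta(t)$ be piecewise affine with $\theta(T_k)=k/n$, and let $Z=z\circ\theta$, $\Gamma=\gamma\circ\theta$. Then $dZ=-G(Z)\,d\Gamma$ and $|v_1-\Gamma|\le C\varepsilon$.

We work on the largest interval $[T_0,T]\subset[T_0,T_n]$ on which $|y|\le\max|z|+1$. There $a$ is bounded below and $c_\alpha=\psi(|y|)+O(\varepsilon)$. The function $\omega(t)=\int_{t-\tau}^t|\dot v_1|$ has integral at most $\tau L$, and $|b|\le\psi(0)\omega$. Lemma \ref{filter} with $p=1$ therefore gives $\int_{T_0}^T|w|\le C$. Define
\[
Q(t)=\int\mu(ds)\int_{t-s}^t[v_1(t')-v_1(t)]\,dt'=O(\varepsilon).
\]
Then $\dot Q+m\dot v_1=\int[v_1(t)-v_1(t-s)]\,\mu(ds)$, whence $b=-\psi(|y|)(\dot Q+m\dot v_1)+O(\varepsilon\omega)$. Substitution in \eqref{weq} gives
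\[
\frac d{dt}\Big(y+\frac w{\psi(|y|)}+Q\Big)=-G(y)\dot v_1+O\big(\varepsilon(|w|+\omega)\big).
\]
Thus $y(t)=z(0)-\int_{T_0}^tG(y)\,dv_1+O(\varepsilon)$. The total variation of $G(y)$ is bounded, so integration by parts allows us to replace $dv_1$ by $d\Gamma$, with a further error $O(\varepsilon)$. It follows that
\[
|y-Z|(t)\le C\varepsilon+C\int_{T_0}^t|y-Z|\,|d\Gamma| .
\]
The length of $\Gamma$ is that of $\gamma$, so Gronwall's lemma gives $|y-Z|\le C\varepsilon$. For large $n$ this forces $T=T_n$.
\end{proof}

It remains to find curves $z$ that go to infinity while $\cI z$ has small variation. The key point for $p=2$ is that a half-turn around the leader costs arbitrarily little. We identify a plane of $\R^d$ with $\mathbb C$.

\begin{Lemma}\label{turn}
Let $R>0$ with $\psi'(R)<0$, and let $\varepsilon>0$. There is a smooth curve $z:[0,1]\to\mathbb C$ from $R$ to $-R$ such that $\big||z|-R\big|\le\varepsilon$ and $\|\cI z\|_{2,[0,1]}\le\varepsilon$.
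\end{Lemma}

\begin{proof}
Let $\varphi(z)=\phi(|z|)$, and let $H(g)$ be the H\"older constant of $g$ of order $1/2$ on $[0,1]$. Note that $\|g\|_{2,[0,1]}\le H(g)$. Given an integer $n$, define $\delta>0$ by
\[
n\delta^2/2=\pi R\,\phi(R)/|\phi'(R)| .
\]
Starting from $z_0(\theta)=Re^{\ii\pi\theta}$, we construct smooth curves $z_1,\dots,z_n$ with the same endpoints and with $\max|z_k-z_0|<\min(\varepsilon,R/2)$, such that
\[
J_k=\cI z_k+(n-k)\frac{\delta^2}2\int_0^\theta\ii\,\nabla\varphi(z_k)\,d\theta'\qquad\text{satisfies}\qquad H(J_k)<2\phi(0)\delta .
\]
Since $J_n=\cI z_n$ and $\delta\to0$ as $n\to\infty$, this will prove the lemma. By the choice of $\delta$ we have $J_0=0$.

Given $z_k$, put $z_{k+1}=z_k+\zeta$, where $\zeta=\delta\Lambda^{-1/2}(e^{\ii\Lambda\theta}-1)$ and $\Lambda\in2\pi\mathbb N$ is large. Let $g=\nabla\varphi(z_k)$ and $E=J_{k+1}-J_k-\varphi(z_k)\zeta$. We have $\zeta\to0$ uniformly as $\Lambda\to\infty$, and $|\zeta||\zeta'|\le2\delta^2$. Hence, uniformly in $\theta$,
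\[
E'=\operatorname{Re}(\bar g\zeta)\,\zeta'-\frac{\delta^2}2\ii g+o(1)
=\ii\delta^2\Big(\frac{\bar g}2e^{2\ii\Lambda\theta}-\operatorname{Re}(g)\,e^{\ii\Lambda\theta}\Big)+o(1).
\]
Thus $E'$ stays bounded, and $E\to0$ uniformly by the Riemann--Lebesgue lemma. Consequently $H(E)\to0$. Also $H(\zeta)\le\sqrt2\,\delta$. So $J_{k+1}-J_k$ tends to zero uniformly, and
\[
H(J_{k+1}-J_k)\le\sqrt2\,\phi(0)\delta+o(1).
\]
Fix $\ell>0$. For $|\theta-\theta'|\le\ell$, the H\"older quotient of the Lipschitz function $J_k$ is $O(\ell^{1/2})$. For $|\theta-\theta'|\ge\ell$, that of $J_{k+1}-J_k$ tends to zero. As $\ell$ is arbitrary,
\[
\limsup_{\Lambda\to\infty}H(J_{k+1})\le\max\{H(J_k),\sqrt2\,\phi(0)\delta\}<2\phi(0)\delta .
\]
A large $\Lambda$ completes the step.
\end{proof}

\begin{Proposition}\label{curve}
Let $z_*\in\R^d$. In each of the following cases there is a locally Lipschitz curve $z:[0,\infty)\to\R^d$ with $z(0)=z_*$, $|z|\to\infty$ and the stated property.
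\begin{enumerate}
\item[(a)] If $(T_p)$ fails, then $\|\cI z\|_p<\infty$.
\item[(b)] If $\psi'<0$ on $(0,\infty)$ and $\varepsilon>0$ is given, then $\|\cI z\|_2\le\varepsilon$.
\end{enumerate}
\end{Proposition}

\begin{proof}
We may take $z_*\in[0,\infty)\subset\mathbb C$.

(a) Let $\rho(r)=r\phi(r)$. By monotonicity, $\rho(R)^p\le C\int_{R/2}^Rr^{p-1}\psi^p\,dr$. Hence $\rho\to0$, and $\sum_n\rho(R_n)^p<\infty$ for every positive sequence with $R_{n+1}\ge2R_n$.

Move first to $R_0=z_*+1$. Given $R_n$, let $R_n'$ be the least $r\ge2R_n$ such that $\Phi(r)-\Phi(R_n)\ge2\rho(r)$, and put $\Delta_n=\Phi(R_n')-\Phi(R_n)$. Either $R_n'=2R_n$ and $\Delta_n\le\rho(R_n)$, or $\Delta_n=2\rho(R_n')$. Define $R_{n+1}\ge R_n'$ by
\[
\Phi(R_{n+1})-\Phi(R_n')=\Delta_n-2\rho(R_n').
\]
With $e=(-1)^n$, let $z$ go radially from $R_ne$ to $R_n'e$, along a half-circle to $-R_n'e$, and radially to $-R_{n+1}e$. The three increments of $\cI z$ are
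\[
\Delta_ne,\qquad-2\rho(R_n')e,\qquad-(\Delta_n-2\rho(R_n'))e .
\]
So $\cI z$ describes a closed loop, of length at most $C(\rho(R_n)+\rho(R_n'))$. Both $R_n$ and $R_n'$ at least double at each step, so these lengths are $p$-summable. After subtracting the common base point of the loops, \eqref{glue} gives $\|\cI z\|_p<\infty$.

(b) Fix $\delta>0$, let $r_0=z_*$, and define $r_j$ by
\[
\Phi(r_{j+1})-\Phi(r_j)=\delta/k\qquad\text{for }j\in\{2k-2,2k-1\},\quad k\ge1 .
\]
Then $r_j\to\infty$. At step $j$, let $z$ go radially from $(-1)^jr_j$ to $(-1)^jr_{j+1}$, and then make the half-turn of Lemma \ref{turn} with tolerance $\delta2^{-j}$. Write $\cI z$ as the sum of the contributions of the half-turns and of the radial pieces. The first has $2$-variation at most $2\delta$. The second goes from $0$ to $\delta/k$ and back for $k=1,2,\dots$, so by \eqref{glue} its $2$-variation is at most $C\delta$. Take $\delta$ small.
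\end{proof}

\begin{Theorem}\label{escape}
Let $d\ge2$ and let $\psi\in C^1$ satisfy $(T_1)$. Consider the free-will leader problem for any HL-flock, any $\mu$ and any initial data. In each of the following cases there is a smooth acceleration $f$, with $f(t)\to0$ and the stated property, for which $|x_2(t)-x_1(t)|\to\infty$.
\begin{enumerate}
\item[(a)] If $(T_p)$ fails, then $\|v_1\|_p<\infty$.
\item[(b)] If $\psi'<0$ on $(0,\infty)$ and $\varepsilon>0$ is given, then $\|v_1\|_2+\sup|f|\le\varepsilon$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Only agents 1 and 2 are involved. If $f$ has compact support, Theorem \ref{flock} with $p=1$ shows that $w\to0$ and that $y$ has a limit, which we call the rest position. Let $\bar y_0$ be the rest position for $f=0$, and let $z$ be the curve of Proposition \ref{curve} with $z(0)=\bar y_0$. Fix $\delta>0$. We define $f$ in stages $q=0,1,\dots$, so that the rest position $\bar y_q$ before stage $q$ satisfies $|\bar y_q-z(q)|\le\delta2^{-q}$.

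Let $z^q$ be the segment from $\bar y_q$ to $z(q)$ followed by $z|_{[q,q+1]}$, parametrized on $[0,1]$. Let $\gamma^q=v_*-\cI z^q$, where $v_*$ is the velocity that the leader has reached. Given $n$, choose $T_0\ge\tau$ so late that, if $f$ stayed zero, we would have $v_1=v_*$ and $|w|+|y-\bar y_q|\le1/n$ from $T_0-\tau$ on. Starting at $T_k$, move $v_1$ smoothly and monotonically along the segment from $\gamma^q(k/n)$ to $\gamma^q((k+1)/n)$, with $|f|\le\delta2^{-q}$. Then keep it constant until a time $T_{k+1}\ge T_k+\tau+1$ at which $|w|\le1/n$.

On $[T_k,T_{k+1}]$ the velocity $v_2$ is an average of $v_2(T_k)$ and of values of $v_1$ on $[T_k-\tau,T_{k+1}]$. All of these are within $O(1/n)$ of $\gamma^q(k/n)$. Thus Lemma \ref{track} applies, with $L$ independent of $n$ and with $T_n$ as large as we wish. For large $n$ we get $|\bar y_{q+1}-z(q+1)|\le\delta2^{-q-1}$, and $y$ stays within distance $1$ of the curve $z^q$ from $T_0$ until the next stage begins. Hence $|y|\to\infty$.

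The concatenation of the curves $\gamma^q$ is the sum of a monotone reparametrization of $v_1(0)-\cI z$ and a path of length at most $2\delta\phi(0)$. The velocity $v_1$ runs along a polygon inscribed in it. Linear interpolation is an average against an increasing family of measures, so Lemma \ref{average} gives $\|v_1\|_p\le\|\cI z\|_p+2\delta\phi(0)$. This proves (a). For (b), take $\|\cI z\|_2$ and $\delta$ small.
\end{proof}

\begin{Corollary}\label{iff}
Let $d\ge2$, assume $(R)$, and let $\psi'<0$ on $(0,\infty)$. Fix an HL-flock, a measure $\mu$ and $1\le p<\infty$. The following are equivalent.
\begin{enumerate}
\item[(i)] All solutions of \eqref{model} flock whenever every $F_i$ has finite $p$-variation.
\item[(ii)] All solutions of the free-will leader problem with smooth $f$ and $\|v_1\|_p<\infty$ flock.
\item[(iii)] $p<2$ and $(T_p)$ holds.
\end{enumerate}
\end{Corollary}

\begin{proof}
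Theorem \ref{flock} shows that (iii) implies (i), and (i) implies (ii). If $(T_1)$ holds, (ii) implies (iii) by Theorem \ref{escape}, since $\|\cdot\|_p\le\|\cdot\|_2$ for $p\ge2$.

If $(T_1)$ fails, then (ii) fails already for $f=0$. Take $x_1=v_1=0$, $v_2=\omega_0e$ and $x_2(t)=(t+\tau)\omega_0e$ on $[-\tau,0]$, with $|e|=1$ and $\omega_0>\int_0^\infty\psi$. Then $v_2=\omega(t)e$, where $\omega$ is positive and non-increasing. So
\[
-\dot\omega(t)\le\int\psi(|x_2(t-s)|)\,\omega(t-s)\,\mu(ds),
\]
and integration gives $\omega\ge\omega_0-\int_0^\infty\psi>0$.
\end{proof}

The conditions $(T_p)$ are all different. The potential $\psi(r)=(1+r)^{-1}(\log(2+r))^{-\kappa}$, $\kappa\ge0$, satisfies $(R)$, and it satisfies $(T_p)$ exactly when $p\kappa\le1$.

\section{The case of long chains}\label{s5}

In this section the flock is a chain, $F_i=0$ for $i\ge2$, and the past motion is uniform:
\[
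v_i(t)=v_i^0,\qquad x_i(t)=x_i^0+tv_i^0,\qquad t\in[-\tau,0].
\]
We write $v^0=(v_1^0,\dots,v_N^0)$. We assume that $\mu$ is a Dirac mass or has a log-concave density. This includes the undelayed model, and uniform or truncated exponential weights.

\begin{Lemma}\label{string}
For all $i$ and all $p\ge1$, $\ \|v_i\|_{p,[-\tau,\infty)}\le\|v^0\|_p+\|F_1\|_p$.
\end{Lemma}

\begin{proof}
Extend $v_i$ to a function $\hat v_i$ by giving it the value $v_j^0$ at the point $-\tau-j$, for each $j>i$. The $p$-variation of $\hat v_1$ is at most $\|v^0\|_p+\|F_1\|_p$. We show that the $p$-variation does not increase from $\hat v_{i-1}$ to $\hat v_i$.

For $t\ge0$ we have $\dot v_i=a(\tilde v-v_i)$, where $a(t)=\int\psi_{i,i-1}(t-s)\,\mu(ds)$ and $\tilde v(t)=\int v_{i-1}\,d\pi_t$ for a probability measure $\pi_t$ on $[t-\tau,t]$. If $\mu$ is a Dirac mass, $(\pi_t)$ is clearly increasing. Otherwise $\pi_t$ has a density proportional to $\mu(t-t')\psi_{i,i-1}(t')$. Log-concavity gives
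\[
\mu(t_1-t'')\mu(t_2-t')\le\mu(t_1-t')\mu(t_2-t'')\qquad\text{for }t_1<t_2,\ t'<t''.
\]
Multiply by $\psi_{i,i-1}(t')\psi_{i,i-1}(t'')$ and integrate over $t'\le s<t''$. With $P_k=\pi_{t_k}((-\infty,s])$ we get $(1-P_1)P_2\le P_1(1-P_2)$, so $(\pi_t)$ is again increasing.

By Lemma \ref{average}, replacing $v_{i-1}|_{[-\tau,\infty)}$ by $\tilde v|_{[0,\infty)}$ in $\hat v_{i-1}$ does not increase the $p$-variation. Next, $v_i(t)$ is the average of the resulting function against the measure \eqref{nu}, with $t_0=0$ and with its atom moved to the point $-\tau-i$. For $t\in[-\tau,0]$ we take the Dirac mass at that point. This family is increasing too, and a second use of Lemma \ref{average} concludes the proof.
\end{proof}

Let $X_p(A,B)$ be the supremum of $|x_i(t)-x_{i-1}(t)|$ over all $N$, $i$ and $t\ge0$, and over all chains as above with
\[
F_1=0,\qquad\max_i|x_i^0-x_{i-1}^0|\le A,\qquad\|v^0\|_p\le B .
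\]

\begin{Theorem}\label{chain}
Let $\mu$ be a Dirac mass or have a log-concave density, and let $A>0$.
\begin{enumerate}
\item[(i)] If $1\le p<2$ and $(R)$, $(T_p)$ hold, then $X_p(A,B)<\infty$ for all $B$. The gaps remain uniformly bounded if we allow a free-will leader with $\|v^0\|_p+\|F_1\|_p\le B$.
\item[(ii)] Let $d\ge2$ and let $\psi\in C^1$ satisfy $(T_1)$. If $(T_p)$ fails, then $X_p(A,B)=\infty$ for some $B$. If $\psi'<0$ on $(0,\infty)$, then $X_2(A,B)=\infty$ for every $B>0$.
\end{enumerate}
Hence, under the assumptions of Corollary \ref{iff} on $d$ and $\psi$, $X_p(A,B)$ is finite for all $A,B$ if and only if $p<2$ and $(T_p)$ holds.
\end{Theorem}

\begin{proof}
(i) Regard the agents $i-1$ and $i$ as a flock of two with a free-will leader, so that $y=x_i-x_{i-1}$, and start the partition of Section \ref{s3} at $t_0=0$. By Lemma \ref{string} and \eqref{eta}, we have $\|v_i\|_p\le B$, $|w|\le3B$ and $\|\eta_\alpha\|_p\le\tau B$. The equation $\dot v_i=-aw+b$ can be written as
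\[
dy=-\frac1a\,dv_i+\int\frac{c_\alpha}a\,d\eta_\alpha\,d\lambda .
\]
By \eqref{young} and Lemma \ref{greedy}(i), on each complete interval
\[
\rho_k\le C\|v_i\|_{p,I_k}+C\psi(0)\int\|\eta_\alpha\|_{p,I_k}\,d\lambda .
\]
Jensen's inequality and \eqref{glue} now bound $\sum_k\rho_k^p$ in terms of $B,p,\psi,\tau$ only. Lemma \ref{greedy}(ii) gives the claim.

(ii) We let the upper part of the chain imitate a free-will leader. Take a curve from Proposition \ref{curve} with $|z_*|=A$, and let $B$ bound the $p$-variation of its image under $\cI$. In the second case $p=2$, and $B>0$ can be prescribed. Let $z$ be an initial arc of this curve, parametrized on $[0,1]$, with $|z(1)|$ as large as we please. Put $\gamma=-\cI z$ and $\gamma_k=\gamma(k/n)$. Let $\Omega_k$ be the open ball with centre $\gamma_k$ and radius $(1+\operatorname{Lip}\gamma)/n$; it contains $\gamma_{k+1}$.

We construct chains $\cC_0,\dots,\cC_n$, each obtained from the previous one by adding agents at the top, with all initial gaps $x_i^0-x_{i-1}^0$ equal to $z_*$. We also construct times $T_0=0$ and $T_{k+1}\ge T_k+\tau+1$. In $\cC_k$ we require that:
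\begin{itemize}
\item the top agent has velocity $\gamma_k$;
\item all velocities lie in $\Omega_k$ during $[T_k-\tau,T_k]$;
\item for each $j<k$, the velocities of the two lowest agents lie in $\Omega_j$ during $[T_j,T_{j+1}]$.
\end{itemize}
Let $\cC_0$ consist of two agents with velocity $\gamma_0$.

Given $\cC_k$, add $M$ agents with velocity $\gamma_k$ and, above them, one agent with velocity $\gamma_{k+1}$. The velocities of the new agents stay on the segment $[\gamma_k,\gamma_{k+1}]\subset\Omega_k$. By induction on $j\le M+1$, the velocity of the $j$-th agent below the new top differs from $\gamma_k$ by at most
\[
|\gamma_{k+1}-\gamma_k|\,(\psi(0)t)^j/j!\qquad\text{at time }t\ge0 .
\]
By continuous dependence, the trajectories of the old agents converge to those of $\cC_k$ as $M\to\infty$, uniformly on $[-\tau,T_k]$. The balls are open, so the last two requirements for $\cC_k$ still hold in the enlarged chain if $M$ is large. By convexity all velocities then stay in $\Omega_k$ for $t\ge T_k$. They converge to $\gamma_{k+1}$ by Proposition \ref{align}, so a large $T_{k+1}$ completes the step.

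Read from the bottom, the initial velocities of $\cC_n$ are $\gamma_0,\dots,\gamma_n$, with repetitions. Thus $\|v^0\|_p\le B$. By Lemma \ref{string}, every velocity has total variation at most $\|\gamma\|_{1,[0,1]}$. Lemma \ref{track} therefore applies to the two lowest agents, with $L$ independent of $n$. Their distance at time $T_n$ is $|z(1)|+O(1/n)$, which proves (ii).

The last assertion follows from (i), (ii) and, if $(T_1)$ fails, from the example in the proof of Corollary \ref{iff}.
\end{proof}

\section{The case of random free will}\label{s6}

Brownian paths have infinite $2$-variation, so Theorem \ref{flock} does not cover a leader that moves at random. Such a leader can nevertheless be followed. Suppose that, on a filtered probability space, $F_i=M_i+A_i$, where $M_i$ is a continuous local martingale, $A_i$ is continuous and adapted, and
\begin{equation}\label{semi}
\langle M_i\rangle_\infty+\|A_i\|_1<\infty\qquad\text{almost surely.}
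\end{equation}
Here $\langle M_i\rangle$ is the sum of the quadratic variations of the components. The main example is $dF_1=\sigma(t)\,dW$, with $W$ a Brownian motion in $\R^d$ and $\sigma\in L^2(0,\infty)$. The initial data are deterministic, and \eqref{model} is solved path by path.

\begin{Theorem}\label{random}
Let $d\ge1$, and assume $(R)$, $(T_2)$ and \eqref{semi}. Then, for any HL-flock and any $\mu$, almost surely the solution of \eqref{model} flocks and all relative positions converge.
\end{Theorem}

\begin{proof}
All statements below hold almost surely, and constants may be random. A continuous local martingale converges on the event that its total quadratic variation is finite \cite[Chapter IV]{RY}. Hence
\begin{equation}\label{ito}
\int^\infty k\,dF_i\quad\text{converges for every adapted $k$ with bounded continuous paths.}
\end{equation}
In particular Proposition \ref{align} applies. Moreover, $\max_{0\le s\le\tau}|v_1(t)-v_1(t-s)|$ belongs to $L^2(\tau,\infty)$. Indeed, the contribution of $A_1$ is bounded and integrable. If $M_1$ is stopped when $\langle M_1\rangle$ reaches $n$, Doob's inequality bounds the mean square of its contribution by $16\,\E(\langle M_1\rangle_t-\langle M_1\rangle_{t-\tau})$. The time integral of this is at most $16\tau n$, and we let $n\to\infty$.

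Call \emph{test process} a real adapted process $k$ on $[2\tau,\infty)$ whose paths are bounded and locally Lipschitz, with $\dot k\in L^2$. We prove by induction on $l$ that
\begin{equation}\label{hyp}
w_l\in L^2,\qquad\int^\infty k\,w_l\,dt\quad\text{converges for every test process }k .
\end{equation}
The choice $k=1$ shows that $y_l$ converges, so \eqref{hyp} implies the theorem. It is trivial for $l=1$. Assume it for all $j<l$. Then \eqref{dist} and \eqref{compare} hold, and $\sup_\alpha\|\dot\eta_\alpha\|_{L^2}<\infty$.

\emph{Step 1: the dissipation is finite.} By It\^o's formula and \eqref{weq},
\[
d|w|^2\le\big(-a|w|^2+|b|^2/a\big)dt+2w\cdot dF+d\langle M_l-M_1\rangle .
\]
Since $|b|^2/a\le\psi(0)\int|\dot\eta_\alpha|^2d\lambda$ and $w$ is bounded, \eqref{ito} gives $\int^\infty a|w|^2dt<\infty$. Put $g=\sum_{j\le l}|w_j|$. By \eqref{compare} we have $a(t)\asymp a(t-s)$ for $0\le s\le\tau$. Using $(R)$ once more, we obtain
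\begin{equation}\label{diss}
\sup_{0\le s\le\tau}\int_{2\tau}^\infty a(t)\,g(t-s)^2dt<\infty,\qquad|\dot c_\alpha(t)|\le C\,\frac{a(t)\,g(t-s)}{1+|y(t)|}.
\end{equation}
In particular $\sup_\alpha\|\dot c_\alpha\|_{L^2}<\infty$.

\emph{Step 2: if $k$ is a test process with $\int^\infty\dot k^2/a\,dt<\infty$, then $\int^\infty k\,a\,w\,dt$ converges.} We have
\[
kaw\,dt=-d(kw)+\dot kw\,dt+k\,dF+kb\,dt .
\]
The first three terms have convergent integrals, by $w\to0$, by Step 1 and the Cauchy--Schwarz inequality, and by \eqref{ito}. For the last term, write
\[
\eta_\alpha=y_j-sv_1+q_\alpha,\qquad q_\alpha=-\int_0^s\dot\eta_{(j,s')}\,ds' .
\]
Here $q_\alpha\to0$ uniformly in $\alpha$, and $\sup_\alpha\|q_\alpha\|_{L^2}<\infty$. Now integrate with respect to $\lambda$ the identity
\[
kc_\alpha\,d\eta_\alpha=kc_\alpha w_j\,dt-s\,kc_\alpha\,dF_1+d(kc_\alpha q_\alpha)-(\dot kc_\alpha+k\dot c_\alpha)\,q_\alpha\,dt .
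\]
The integrands against $dF_1$ are locally Lipschitz, so this can be done path by path. The first term has a convergent time integral by the induction hypothesis, because $k\int c_{(j,s)}\mu(ds)$ is a test process. The second is covered by \eqref{ito} and the third by $q_\alpha\to0$. The fourth is absolutely integrable.

\emph{Step 3: $y$ is bounded.} Let
\[
U(y)=\int_0^{|y|}\frac{r\psi(r)^2}{1+r^2\psi(r)^2}\,dr .
\]
Then $U(y)\to\infty$ as $|y|\to\infty$. If $r\psi(r)$ is bounded, this is $(T_2)$. Otherwise there are arbitrarily large $R$ with $R\psi(R)\ge2$, and the integrand is at least $1/(2r)$ on $[R/2,R]$.

With $\psi=\psi(|y|)$ we have $\nabla U=y/(\psi^{-2}+|y|^2)$. Thus $|\nabla U|\le\min(\psi,|y|\psi^2)$ and, by $(R)$, $|D^2U|\le C\psi^2$. By \eqref{compare} and \eqref{diss}, each component $k$ of $\nabla U(y)/a$ is bounded and satisfies
\[
|\dot k(t)|\le Ca(t)\Big(g(t)+\int g(t-s)\,\mu(ds)\Big).
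\]
So Step 2 applies, and $\int^\infty\nabla U(y)\cdot w\,dt$ converges. This means that $U(y(t))$ converges, and hence $y$ is bounded.

It follows that $\inf a>0$, and $w\in L^2$ by Step 1. Finally, for any test process $k$, Step 2 applies to $k/a$. This proves \eqref{hyp}.
\end{proof}

When $(T_2)$ fails, the leader can be lost even if its velocity is an isotropic Gaussian process that takes no account of the motion of the flock. The case where $(T_1)$ fails has already been settled, with $\sigma=0$.

\begin{Theorem}\label{randomescape}
Let $d\ge2$ and $\tau=0$, and let $\psi\in C^1$ satisfy $(T_1)$ but not $(T_2)$. For any HL-flock, any initial data and any $\varepsilon>0$ there is a deterministic $\sigma\in L^2(0,\infty)$ such that, for $dF_1=\sigma\,dW$ and $F_2=\dots=F_N=0$,
\[
\PP\big(|x_2(t)-x_1(t)|\to\infty\big)\ge1-\varepsilon .
\]
\end{Theorem}

\begin{proof}
For $l=2$ we have $dw=-\psi(|y|)w\,dt-\sigma\,dW$. If $k(y)=\chi(|y|)y$ is a $C^1$ field and $U(r)=\int_0^rs\chi(s)\psi(s)\,ds$, then
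\begin{equation}\label{virial}
d\big(U(|y|)+k(y)\cdot w\big)=w\cdot Dk(y)w\,dt-\sigma\,k(y)\cdot dW .
\end{equation}
We use two such fields, $k_0$ and $k_1$, with the corresponding functions $U_0$ and $U_1$.

\emph{Step 1: the follower cannot come far back.} Take $k_0=y/\sqrt{1+|y|^2}$. Then $|k_0|\le1$, $Dk_0\ge0$, and $U_0$ is unbounded by $(T_1)$. By \eqref{virial}, for all $t\ge t'\ge0$,
\begin{equation}\label{noreturn}
U_0(|y(t)|)\ge U_0(|y(t')|)-Z,\qquad Z=2\sup_t|w(t)|+2\sup_t\Big|\int_0^t\sigma k_0\cdot dW\Big| .
\end{equation}
Lemma \ref{filter} and Doob's inequality give $\E Z\le C_d(|w(0)|+\|\sigma\|_{L^2})$.

\emph{Step 2: slow noise drives it far away.} Take $k_1=\chi(|y|)y$ with $\chi(r)=\int_0^1\theta^{d-1}\psi(\theta r)\,d\theta$. By the Cauchy--Schwarz inequality,
\[
U_1(\infty)=\int_0^1\theta^{d-1}\int_0^\infty r\psi(\theta r)\psi(r)\,dr\,d\theta\le\int_0^1\theta^{d-2}d\theta\int_0^\infty r\psi(r)^2dr<\infty .
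\]
We have $Dk_1=\chi\,\mathrm{Id}+r\chi'\,y\otimes y/|y|^2$, and the function $r\chi'=\psi-d\cdot\chi$ is $C^1$ and vanishes at $0$. So the matrix $\Xi(y)=Dk_1(y)/\psi(|y|)$ is symmetric, locally Lipschitz and of trace one. Put
\[
Q=U_1(|y|)+k_1(y)\cdot w+\tfrac12\,w\cdot\Xi(y)w .
\]
As long as $|y|\le R$, It\^o's formula and \eqref{virial} give
\begin{equation}\label{Q}
dQ=\tfrac12\sigma^2dt+O_R(|w|^3)\,dt-\sigma(k_1+\Xi w)\cdot dW .
\end{equation}

Fix $r,R$ and $S>0$. Suppose that $\sigma$ is a positive constant on $[0,S/\sigma^2]$, and that $r\le|y(0)|<R$ and $|w(0)|\le\sigma$. Let $\vartheta$ be the minimum of $S/\sigma^2$ and the first time at which $|y|\ge R$. Before $\vartheta$, the drift of $|w|^3$ is at most
\[
-3\psi(R)|w|^3+\tfrac32(d+1)\sigma^2|w|\le-\psi(R)|w|^3+C_R\sigma^3 .
\]
By Lemma \ref{filter}, $w$ has moments of all orders, so we may take expectations and obtain
\[
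\E|w(\vartheta)|^3+\psi(R)\,\E\int_0^\vartheta|w|^3dt\le\sigma^3+C_R\,\sigma S .
\]
Hence \eqref{Q} yields $\frac12\sigma^2\E\vartheta\le U_1(\infty)-U_1(r)+o(1)$ as $\sigma\to0$. Therefore
\begin{equation}\label{hit}
\PP\big(|y|<R\text{ on }[0,S/\sigma^2]\big)\le\frac2S\big(U_1(\infty)-U_1(r)\big)+o(1),
\end{equation}
uniformly in the initial states considered. The bound is trivial if $|y(0)|\ge R$.

\emph{Step 3: choice of $\sigma$.} Let $\delta=\varepsilon/9$. Choose $0=r_0<r_1<\dots$, tending to infinity so fast that the numbers $S_n=2^n\delta^{-1}(U_1(\infty)-U_1(r_n))$ have a finite sum. By Step 1 there is $Z_*$ such that $\PP(Z>Z_*)\le\delta$ for every $\sigma$ with $\|\sigma\|_{L^2}^2=\sum_nS_n$. Define $R_n$ by $U_0(R_n)=U_0(r_{n+1})+Z_*$. Choose $\sigma_n>0$ so small that the right-hand side of \eqref{hit}, for $r_n,R_n,S_n$, is at most $3\delta2^{-n}$.

For $n=0,1,\dots$ in turn, set $\sigma=0$ for a time, at least $1$, so long that $\PP(|w|>\sigma_n)\le\delta2^{-n}$ at its end. This is possible by Proposition \ref{align}. Then set $\sigma=\sigma_n$ on an interval $J_n$ of length $S_n/\sigma_n^2$.

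By the Markov property, the following holds outside an event of probability at most $\delta+\sum_n4\delta2^{-n}=\varepsilon$. We have $Z\le Z_*$, and for every $n$, if $|y|\ge r_n$ at the start of $J_n$, then $|y|\ge R_n$ at some time in $J_n$. By \eqref{noreturn}, $|y|\ge r_{n+1}$ at all later times. Induction on $n$ gives $|y|\to\infty$.
\end{proof}

\begin{Remark}
Theorem \ref{chain}(i) applies along each branch of any hierarchy in which every follower has a single direct leader. We do not know whether bounds uniform in $N$ hold for general hierarchies or general $\mu$. We have proved the necessity of $(T_2)$ only without delay.
\end{Remark}

\end{document}
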